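\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Fid}{\operatorname{Fid}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Chaos and scrambling in quantum channels\\ at finite temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hosur, Qi, Roberts and Yoshida showed that at infinite temperature the decay of out-of-time-order correlators forces the tripartite information of a unitary channel to be nearly minimal. Their argument was later extended to states that factorize across the subsystems. We remove this restriction. For any unitary on finitely many qubits and any full-rank input state, we bound the mutual information between an input region and the complement of an output region by correlators of operators in those two regions alone. At infinite temperature the bound implies the original one and can be smaller by an unbounded amount. For lattice Hamiltonians with bounded, finite-range couplings at any positive temperature, we deduce that the tripartite information is nearly minimal when the output region is a large cube and the thermal correlators are close to their factorized late-time form. The accuracy required depends on the two regions but not on the size of the system. For the same Hamiltonians we prove a converse: sufficiently small mutual information implies the decay of a weighted average of the correlators on an enlarged output region, again uniformly in the size of the system.
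\end{abstract}

\tableofcontents

\section{Introduction}

A unitary channel scrambles when information that enters locally can be read only from nearly all of the output \cite{HP,SS}. In a thermal system this is expected to follow from the butterfly effect, which is seen in the decay of out-of-time-order (OTO) correlators $\la V\,W(t)\,V\,W(t)\ra_\beta$ \cite{ShSt,MSS}. The first notion concerns entropies of very large subsystems. The second concerns four-point functions of simple operators.

Hosur, Qi, Roberts and Yoshida \cite{HQRY} connected the two. They regard the channel as a pure state of inputs $AB$ and outputs $CD$, and measure scrambling by
\be
I_3=I(A:C)+I(A:D)-I(A:CD)\ \ge\ I_{3,\min}:=-I(A:CD).
\ee
The quantity $I_{3,\min}$ does not depend on the unitary. Let $A$ and $D$ have $a$ and $d$ qubits, and let $\epsilon$ be the OTO correlator at $\beta=0$, averaged over Pauli strings on $A$ and $D$. Their main result is
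\be
I(A:C)\le\log(4^a\epsilon),\qquad I_3\le I_{3,\min}+2\log(4^a\epsilon),\label{old}
\ee
where the second inequality also requires the average for $A$ and $C$ to be at most $\epsilon$.

The proof identifies $\epsilon$ with a purity, and uses the fact that the marginals are maximally mixed. For $\beta>0$, Ref.~\cite{HQRY} gives an approximate relation to a R\'enyi entropy at a different temperature, but no bound on mutual information. Further R\'enyi identities appear in \cite{Fan,RY}. The strongest extensions of \eqref{old} that we know of are due to Yoshida and Kitaev \cite{YK} and Yoshida and Yao \cite{YY}, who assume $\rho_{AB}=\rho_A\otimes\rho_B$ and $\rho_{CD}=\rho_C\otimes\rho_D$. As noted in \cite{YK}, for a Gibbs state this means that the subsystems do not interact, and the general thermal case is left open there. Finite-temperature recovery has since been studied numerically and within equilibrium or uniform-spreading approximations \cite{VKSL,NT,Bang}. In the opposite direction, Ding, Hayden and Walter \cite{DHW} showed that the gap in \eqref{old} can grow without bound with the size of the regions.

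In this paper we treat interacting thermal states. We define a number $\EE(A,D)$ from the correlators between $A$ and $D$, and prove for every unitary and every full-rank input state that
\be
I(A:C)\le\EE(A,D),\qquad I_3\le I_{3,\min}+\EE(A,D)+\EE(A,C).\label{new}
\ee
At $\beta=0$ we have $\EE(A,D)\le\log(4^a\epsilon)$, and there are channels for which the left side tends to zero while the right side diverges.

Next, we evaluate the bound for Hamiltonian evolution of a Gibbs state. Suppose that the couplings at each qubit have total strength at most $J$, and that those crossing the boundary of $D$ have total strength $g_D$. Let $\delta$ measure the deviation of the ordinary thermal OTO correlators between $A$ and $D$ from their factorized form, over a time window of order $\beta$. Then for all $0<\beta<\infty$,
\be
I(A:C)\le 2\Big[\,2^a\,e^{3\beta g_D}\,(1+e^{-2\beta J})^{-d}+2^{2a+d}\sqrt\delta\,\Big]^{2/3},\label{intro-thermal}
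\ee
and $I(A:D)\to0$ as $\delta\to0$. For a cube in a finite-range lattice model, the first term is exponentially small in the volume of the cube. No clustering of correlations is assumed, so the result also holds in ordered phases and at critical points. If $\delta\le8^{-a-d}$, we further obtain $I_3=-2\min(S_A,S_D)$ up to boundary terms, entropy fluctuations and a constant.

Finally, we prove a converse for finite-range lattice models at every positive temperature. If $I(A:C)$ is small enough, then a weighted average of OTO correlators between $A$ and a neighborhood of $D$ has decayed. The threshold and the width of the neighborhood depend on $a$ and $d$, but not on the time or the size of the system.

The paper is organized as follows. In \S\ref{sec:setup} we describe thermal channels and define $\EE$. In \S\ref{sec:forward} we prove \eqref{new} and its consequences. In \S\ref{sec:converse} we state the converse, and in \S\ref{sec:discussion} we discuss the limits of the results. Two longer proofs are in the Appendices.

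\section{Thermal quantum channels}\label{sec:setup}

Let $U$ be a unitary on $n$ qubits and $\rho$ a full-rank input state, and write $\la X\ra=\tr\rho X$. The regions $A,B,C,D$ contain $a,b,c,d$ qubits, with $a,d\ge1$. Logarithms are natural, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_p$ is the Schatten norm.

We identify the doubled Hilbert space with the $2^n\times2^n$ matrices, with inner product $\la X,Y\ra=\tr X^\dagger Y$. Input operators act by multiplication on the left, and output operators by multiplication on the right. The state of the channel is
\be
\Psi=\rho^{1/2}U^\dagger .
\ee
This is the state of \cite{HQRY}, up to conventions of complex conjugation. For $\rho\propto e^{-\beta H}$ and $U=e^{-iHt}$ it is the time-evolved thermofield double. Its reduced state on a subsystem $X$ is $\Psi_X$, with entropy $S_X$. In particular $\Psi_A=\rho_A$. We write $W(t)=U^\dagger WU$, whether or not $U$ comes from a Hamiltonian.

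\subsection{The mirror subsystem}

The operators $W(t)$ with $W$ supported on $D$ define a $d$-qubit tensor factor of the \emph{input}. We call it the mirror $D'$. Thus $D'D$ is a subsystem of $ABD$. Its operators are spanned by the maps
\be
W\boxtimes W':\ X\mapsto W(t)\,X\,W',\qquad W,W'\text{ on }D .
\ee
When $W,W'$ run over Pauli strings, these are the $16^d$ Pauli strings of $D'D$, up to sign. For $V,V'$ on $A$, their matrix elements are
\be
F(V,W,V',W'):=\big\la V\Psi,(W\boxtimes W')V'\Psi\big\ra=\tr\big\{\rho^{1/2}\,V^\dagger\,W(t)\,V'\,\rho^{1/2}\,W'(t)\big\}.\label{F}
\ee
This is an OTO correlator with one operator moved halfway around the thermal circle. Such correlators therefore describe the state of $D'D$ after a perturbation of $A$. The idea of detecting a perturbation by comparing a region with its mirror comes from traversable wormholes \cite{MSY}, the decoder of \cite{YK}, and thermal operator size \cite{QS}.

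We write $\omega=\Psi_{D'D}$ for the unperturbed state. It is fixed by the two-point functions $F(1,W,1,W')$.

\subsection{Weighted averages of OTO correlators}

For a positive definite weight $\tau$ on $A$, put $V_{ij}=\tau^{1/2}|i\ra\la j|$, where $i,j$ run over an orthonormal basis of $A$. Define $M_\tau$ on $D'D$ by
\be
\tr\{M_\tau\,(W\boxtimes W')\}=\sum_{ij}F(V_{ij},W,V_{ij},W').\label{M}
\ee
Since $\sum_{ij}V_{ij}XV_{ij}^\dagger=\tau\otimes\tr_AX$, the operator $M_\tau$ is the reduction of $\tau\otimes\Psi_{BD}$ to $D'D$. It is positive and has trace $\tr\tau$. We will also use
\be
\sum_{ij}V_{ij}^\dagger V_{ij}=(\tr\tau)\,1,\qquad \sum_{ij}\|V_{ij}\|^2=2^a\tr\tau,\qquad \alpha_\tau:=\sum_{ij}|\la V_{ij}\ra|^2=\tr\tau\rho_A^2 .\label{sums}
\ee
With $S(\omega\|M)=\tr\omega(\log\omega-\log M)$, we define
\be
\EE(A,D)=\inf_{\tau>0}\Big\{S_A-\tr\rho_A\log\tau-S(\omega\|M_\tau)\Big\}.\label{E}
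\ee
Every term is determined by the correlators \eqref{F}, and every matrix has size $2^a$ or $4^d$, however large $n$ is.

To estimate $\EE$ we use the fidelity $\Fid(\omega,M)=\tr(\omega^{1/2}M\omega^{1/2})^{1/2}$ of a state with a positive operator. It is at most $(\tr M)^{1/2}$, it does not decrease under a measurement, and it satisfies
\be
-S(\omega\|M)\le2\log\Fid(\omega,M);\label{fid}
\ee
see \cite{Tom}. It is also increasing and subadditive in $M$, because $X\mapsto\tr X^{1/2}$ has both properties on positive matrices.

\section{Butterfly effect implies scrambling}\label{sec:forward}

\subsection{A bound for general input states}

\begin{theorem}\label{thm:main}
For every unitary $U$ and every full-rank input state $\rho$,
\be
I(A:C)\le\EE(A,D).
\ee
Consequently, for any nonempty sets of output qubits $D_1\subseteq D$ and $C_1\subseteq C$,
\be
I_3\le I_{3,\min}+\EE(A,D_1)+\EE(A,C_1).\label{twoprobe}
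\ee
\end{theorem}

\begin{proof}
The state $\Psi$ is pure, so $S_{ABD}=S_C$ and $S_{BD}=S_{AC}$. For every $\tau>0$, therefore,
\be
S(\Psi_{ABD}\|\tau\otimes\Psi_{BD})=-S_C+S_{AC}-\tr\rho_A\log\tau=S_A-\tr\rho_A\log\tau-I(A:C).\label{dual}
\ee
The partial trace from $ABD$ to $D'D$ sends the two arguments to $\omega$ and $M_\tau$. By monotonicity of relative entropy, the left side is at least $S(\omega\|M_\tau)$. Taking the infimum over $\tau$ proves the first claim.

Since $C$ lies in the complement of $D_1$, monotonicity of mutual information gives $I(A:C)\le\EE(A,D_1)$. In the same way $I(A:D)\le\EE(A,C_1)$.
\end{proof}

The identity \eqref{dual} is the von Neumann case of a known duality for R\'enyi mutual information \cite{HT}. Monotonicity of R\'enyi divergences is also the tool used for factorized states in \cite{YY}. There $\omega$ is pure, and one projects onto it. With interactions $\omega$ is mixed, and we instead keep the whole subsystem $D'D$.

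\subsubsection*{Infinite temperature}

For $\rho=2^{-n}1$, let $P$ and $Q$ run over the Pauli strings on $A$ and $D$, and define an operator on $A$ by
\be
\Xi=2^{-b}4^{-d}\sum_{P,Q}\tr_B\{P\,Q(t)\,P\,Q(t)\}.
\ee
The arithmetic mean of its eigenvalues is $2^{-a}\tr\Xi=4^a\epsilon$, which is the number in \eqref{old}. Theorem~\ref{thm:main} replaces it by the geometric mean.

\begin{corollary}\label{cor:zero}
If $\rho$ is maximally mixed, then $\Xi>0$ and
\be
I(A:C)\le\EE(A,D)\le2^{-a}\log\det\Xi\le\log(4^a\epsilon).
\ee
\end{corollary}

\begin{proof}
Here $\omega=4^{-d}\sum_QQ\boxtimes Q$ is pure. Using \eqref{M} and $1\otimes\tr_AX=2^{-a}\sum_PPXP$, we find $\tr\omega M_\tau=4^{-a}\tr\tau\Xi$. We also have $\Psi_{ABD}=2^{-c}\,\omega\otimes1$, and $\Psi_{BD}$ and $\Psi_{AC}$ act in the same way on the vector $\Psi$. Hence
\[
\tr\omega M_\tau=2^c\la\Psi,(\tau\otimes\Psi_{BD})\Psi\ra=2^c\tr\tau\Psi_{AC}^2 .
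\]
Comparing the two formulas gives $\Xi=2^{2a+c}\tr_C\Psi_{AC}^2$, which is positive definite because $\Psi_A$ is. By Jensen's inequality, $-S(\omega\|M_\tau)\le\log\tr\omega M_\tau$. The choice $\tau=\Xi^{-1}$ in \eqref{E} now gives the middle inequality. The last is the arithmetic--geometric mean inequality.
\end{proof}

\subsubsection*{Controlled swap}

The gain can be arbitrarily large. Let $A=A_0A_1$, where $A_0$, $A_1$ and $B$ have $m$ qubits each. Let $U$ swap $A_1$ with $B$ unless $A_0$ is in the state $|0\cdots0\ra$, and let $C$ be the output at the position of $A_1$.

The state $\Psi_{AC}$ has $2^m$ blocks of equal weight, labeled by the basis of $A_0$. In one block $A_1C$ is maximally entangled, and in the others it is maximally mixed. Thus $\Xi$ equals $4^m$ on the first block and $1$ on the rest, and
\be
I(A:C)=\EE(A,D)=2^{-m}\log4^m,\qquad\text{whereas}\qquad\log(4^a\epsilon)\ge m\log2 .
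\ee
The new bound is exact and tends to zero, while \eqref{old} diverges.

\subsection{Decay of a single weighted average}

It is not necessary to know all of $M_\tau$. The next lemma reduces the problem to a fidelity estimate.

\begin{lemma}\label{lem:fid}
Let $f>0$. If $\Fid(\omega,M_\tau)\le\sqrt{\alpha_\tau}+f\sqrt{\tr\tau}$ for every $\tau>0$, then $\EE(A,D)\le2(2^af)^{2/3}$.
\end{lemma}

\begin{proof}
For $\lambda>0$ choose $\tau=\rho_A(\rho_A^2+\lambda)^{-1}$. Then
\be
\alpha_\tau+\lambda\tr\tau=1,\qquad S_A-\tr\rho_A\log\tau=\tr\rho_A\log(1+\lambda\rho_A^{-2}).\label{tau}
\ee
The second quantity is at most $2^a\sqrt\lambda$, since $\log(1+x^2)\le x$ for $x\ge0$. The first identity and Cauchy--Schwarz give $\Fid(\omega,M_\tau)^2\le1+f^2/\lambda$. By \eqref{fid}, $\EE\le2^a\sqrt\lambda+f^2/\lambda$. Now set $\lambda=(2^{-a}f^2)^{2/3}$.
\end{proof}

An operator $T=\sum T_{QQ'}\,Q\boxtimes Q'$ on $D'D$ defines the weighted OTO correlator
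\be
F_T(V)=\la V\Psi,T\,V\Psi\ra=\sum_{Q,Q'}T_{QQ'}\,F(V,Q,V,Q').
\ee
For $\eta>0$, we call $T$ an \emph{$\eta$-witness on $D$} if $0\le T\le1$ and
\be
F_T(1)\ge1-\eta,\qquad F_T(V)\le\eta\|V\|^2\quad\text{for all $V$ on $A$ with }\la V\ra=0 .\label{witness}
\ee
At $\beta=0$ and with $T=\omega$, the number $F_T(V)$ is the OTO correlator averaged uniformly over $D$. So \eqref{witness} is a thermal version of the statement that the averaged correlator has decayed.

\begin{corollary}\label{cor:witness}
For any $U$ and full-rank $\rho$, if there is an $\eta$-witness on $D$, then
\be
I(A:C)\le\EE(A,D)\le5\cdot2^a\,\eta^{1/3}.
\ee
\end{corollary}

\begin{proof}
Subtracting the mean from $V_{ij}$ gives $\|T^{1/2}V_{ij}\Psi\|_2\le|\la V_{ij}\ra|+2\sqrt\eta\,\|V_{ij}\|$. By Minkowski's inequality and \eqref{sums},
\[
(\tr TM_\tau)^{1/2}\le\sqrt{\alpha_\tau}+2^{1+a/2}\sqrt{\eta\tr\tau}.
\]
Measuring $\{T,1-T\}$ gives $\Fid(\omega,M_\tau)\le(\tr TM_\tau)^{1/2}+\sqrt{\eta\tr\tau}$. Lemma~\ref{lem:fid} therefore applies with $f=3\cdot2^{a/2}\sqrt\eta$, and $2\cdot3^{2/3}<5$.
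\end{proof}

\subsection{Local Hamiltonians}\label{sec:local}

For the rest of the paper, $\rho=e^{-\beta H}/Z$ with $0<\beta<\infty$, and $U=e^{-iHt}$. We expand $H$ in nonidentity Pauli strings $h_\gamma$ and assume
\be
H=\sum_\gamma J_\gamma h_\gamma,\qquad\sum_{\gamma:\ h_\gamma\text{ acts on }x}|J_\gamma|\le J\quad\text{for every qubit }x.\label{H}
\ee
For a region $X$, let $g_X$ be the sum of $|J_\gamma|$ over the strings that act on both $X$ and its complement. We call $H$ a \emph{lattice Hamiltonian of range $r$} if, in addition, the qubits form a finite set $\Lambda\subset\mathbb Z^\nu$ and every string has diameter at most $r$ in the supremum distance.

In a large chaotic system, the expected late-time form of the thermal OTO correlator is \cite{YK}
\be
\la P\,Q(t)\,P'\,Q'(t+s)\ra\ \approx\ \la P\ra\la P'\ra\la Q\,Q'(s)\ra+\big(\la PP'\ra-\la P\ra\la P'\ra\big)\la Q\ra\la Q'\ra .\label{late}
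\ee
The right side vanishes for operators of mean zero. At a fixed time $t$, let $\delta(s)$ be the largest absolute error in \eqref{late} over Pauli strings $P,P'$ on $A$ and $Q,Q'$ on $D$. Identity strings are included, so $\delta(s)$ also controls the two-point functions between $A$ and $D$. Put
\be
\delta=\int_{-\infty}^\infty\frac{\delta(s)\,ds}{\beta\cosh(\pi s/\beta)} .\label{delta}
\ee
The weight is a probability density of width of order $\beta$.

\begin{theorem}\label{thm:thermal}
Let $H$ satisfy \eqref{H}, let $0<\beta<\infty$, and define
\[
f_D=e^{3\beta g_D}(1+e^{-2\beta J})^{-d},\qquad\chi(x)=2xa\log2+(1+x)\log(1+x)-x\log x .
\]
Then at every time $t$,
\be
I(A:C)\le2\big(2^af_D+2^{2a+d}\sqrt\delta\big)^{2/3},\qquad I(A:D)\le\chi(2^{a+d-1}\delta).
\ee
In particular, $I_3-I_{3,\min}$ is at most the sum of the two right sides.
\end{theorem}

For a lattice Hamiltonian and a cube $D$ of side $L$, we have $d=L^\nu$ and $g_D\le2\nu rJL^{\nu-1}$. So $f_D\to0$ as $L\to\infty$ at every positive temperature. Given $A$ and a target for $I_3-I_{3,\min}$, one can first choose $L$ and then a tolerance for $\delta$. Neither depends on $n$ or $t$.

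The proof needs one static fact: $D$ is strongly correlated with its mirror. Let $\omega_0$ be the product of the two marginals of $\omega$. Each marginal has the spectrum of $\rho_D$.

\begin{lemma}\label{lem:static}
Under \eqref{H}, we have $\Fid(\omega,\omega_0)\le f_D$ and $S(\omega)\le2\beta g_D$.
\end{lemma}

This is proved in Appendix~\ref{app:static}.

\begin{proof}[Proof of Theorem~\ref{thm:thermal}]
For any operators $X$ and $Y$,
\be
\tr\{\rho^{1/2}X\rho^{1/2}Y\}=\int\frac{ds}{\beta\cosh(\pi s/\beta)}\ \frac{\la X\,Y(s)\ra+\la Y(s)\,X\ra}2 .\label{sech}
\ee
Indeed, the weight has Fourier transform $1/\cosh(\beta E/2)$, and the Boltzmann probabilities of two levels that differ by $E$ obey $\sqrt{pp'}=(p+p')/(2\cosh(\beta E/2))$.

Apply \eqref{sech} with $X=PQ(t)P'$ and $Y=Q'(t)$. The first correlator in the integrand is the left side of \eqref{late}. The second is the complex conjugate of that left side with $P$ and $P'$ exchanged. Applying \eqref{sech} also with $X=Q$ and $Y=Q'$, we find that $F(P,Q,P',Q')$ is within $\delta$ of
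\be
\la P\ra\la P'\ra\,\tr\{\omega\,(Q\boxtimes Q')\}+\big(\la PP'\ra-\la P\ra\la P'\ra\big)\tr\{\omega_0\,(Q\boxtimes Q')\}.\label{Ffac}
\ee

Now expand each $V_{ij}$ in Pauli strings. If $V=\sum_Pv_PP$, then $(\sum_P|v_P|)^2\le2^a\tr V^\dagger V$. By \eqref{M} and \eqref{sums},
\be
M_\tau=\alpha_\tau\,\omega+(\tr\tau-\alpha_\tau)\,\omega_0+R,\label{Mfac}
\ee
where $R$ is Hermitian and $|\tr\{R\,(Q\boxtimes Q')\}|\le4^a\delta\tr\tau$ for all $Q,Q'$. The trace norm of an operator on qubits is at most the Euclidean norm of the list of its traces against Pauli strings. Hence
\be
\|R\|_1\le4^{a+d}\,\delta\,\tr\tau .\label{R}
\ee
We have $M_\tau\le\alpha_\tau\omega+(\tr\tau)\omega_0+|R|$. Monotonicity and subadditivity of the fidelity, together with Lemma~\ref{lem:static}, give
\[
\Fid(\omega,M_\tau)\le\sqrt{\alpha_\tau}+\big(f_D+2^{a+d}\sqrt\delta\big)\sqrt{\tr\tau}.
\]
The bound on $I(A:C)$ follows from Lemma~\ref{lem:fid} and Theorem~\ref{thm:main}.

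For the other bound, set $P=Q=1$ in \eqref{Ffac}. Every Pauli expectation of $\Psi_{AD}$ is then within $\delta$ of that of $\Psi_A\otimes\Psi_D$, so
\[
\tfrac12\|\Psi_{AD}-\Psi_A\otimes\Psi_D\|_1\le x:=2^{a+d-1}\delta .
\]
Winter's continuity bound \cite{Winter} states that the conditional entropies $S(A|D)$ of two states at trace distance at most $x\le1$ differ by at most $\chi(x)$. Here the difference is $I(A:D)$. For $x>1$ the claim follows from $I(A:D)\le2a\log2$.
\end{proof}

\subsection{Late-time value of the tripartite information}

For a Haar-random channel at infinite temperature, $I_3$ is within a constant of $-2\min(S_A,S_D)$ when $A$ and $D$ are the small regions \cite{HQRY}. The same method gives a thermal version, with no condition on which of $A$ and $D$ is larger. Define the entropy fluctuation
\be
\Delta_X=\tr\big\{\rho_X\,|\log\rho_X+S_X|\big\},
\ee
which is at most the standard deviation of $-\log\rho_X$.

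\begin{theorem}\label{thm:page}
Let $H$ satisfy \eqref{H} and let $0<\beta<\infty$. At any time when $\delta\le8^{-a-d}$,
\be
0\le I_3+2\min(S_A,S_D)\le2\beta(g_A+g_D)+\Delta_A+\Delta_D+2 .
\ee
\end{theorem}

Whenever the boundary terms and fluctuations are small compared with $\min(S_A,S_D)$, the correlators thus determine $I_3$ to leading order.

\begin{proof}
The lower bound holds in every state, since $I_3\ge-I(A:D|C)\ge-2\min(S_A,S_D)$.

For the upper bound, use the weight in \eqref{tau} with $\lambda=e^{-2S_D}$. Then $\alpha_\tau\le1$ and $\tr\tau\le1/\lambda$. Each eigenvalue of $\tau$ is at most $\lambda^{-1/2}\le2^d$, so $\tr\tau\le2^{a+d}$ and \eqref{R} gives $\|R\|_1\le1$. By \eqref{Mfac}, $M_\tau\le2+\omega_0/\lambda$. Operator monotonicity of the logarithm and Lemma~\ref{lem:static} imply
\[
-S(\omega\|M_\tau)\le2\beta g_D+\tr\omega\log(2+\omega_0/\lambda).
\]
Measure $\omega$ in a product eigenbasis of $\omega_0$. This produces two eigenvalues $p,p'$ of $\rho_D$, each distributed according to $\rho_D$. Since $(2+pp'/\lambda)^2\le(2+p^2/\lambda)(2+p'^2/\lambda)$, the last trace is at most $\tr\rho_D\log(2+\rho_D^2/\lambda)$.

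Let $Y_X$ be the outcome of measuring $-\log\rho_X$ in the state $\rho_X$. Its mean is $S_X$, so $\mathbb E(Y_X-S_X)_+=\mathbb E(S_X-Y_X)_+=\Delta_X/2$. Therefore
\begin{align*}
\tr\rho_D\log(2+\rho_D^2/\lambda)&=\mathbb E\log\big(2+e^{2(S_D-Y_D)}\big)\le\log3+\Delta_D,\\
\tr\rho_A\log(1+\lambda\rho_A^{-2})&=\mathbb E\log\big(1+e^{2(Y_A-S_D)}\big)\le\log2+2(S_A-S_D)_++\Delta_A .
\end{align*}
Theorem~\ref{thm:main} now gives
\be
I(A:C)\le2(S_A-S_D)_++2\beta g_D+\Delta_A+\Delta_D+\log6 .
\ee
By Theorem~\ref{thm:thermal}, $I(A:D)\le\chi(4^{-a}/8)<0.2$. Finally, purity gives $I(A:CD)=2S_A-I(A:B)$, and the thermal area law \cite{Wolf} gives $I(A:B)\le2\beta g_A$. Combining these estimates and using $\log6+0.2<2$ proves the theorem.
\end{proof}

\section{Scrambling implies butterfly effect}\label{sec:converse}

In the proof of Theorem~\ref{thm:main} we kept only $D'D$ out of $ABD$. One might worry that this loses too much, so that a thermal system could scramble without any sign of it in the OTO correlators. On a lattice this cannot happen, provided that we enlarge $D$ by a fixed amount. Let $D_\ell$ be the set of sites of $\Lambda$ within distance $\ell$ of $D$.

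\begin{theorem}\label{thm:converse}
Fix $\eta>0$, $0<\beta<\infty$, and $a,d,J,r,\nu$. There are $I_0>0$ and $\ell<\infty$, depending only on these numbers, with the following property. For every lattice Hamiltonian with these parameters, all regions $A$ and $D$ of sizes $a$ and $d$, and every time $t$,
\be
I(A:C)\le I_0\quad\Longrightarrow\quad\text{there is an $\eta$-witness on }D_\ell .
\ee
The coefficients $T_{QQ'}$ of the witness do not depend on $t$ or on the position of $A$.
\end{theorem}

The proof is in Appendix~\ref{app:converse}. The hypothesis holds in particular when $I_3\le I_{3,\min}+I_0$. There is no conflict with the examples of \cite{DHW}, in which the regions grow.

The two directions combine into an equivalence in the thermodynamic limit.

\begin{corollary}\label{cor:equiv}
Fix $0<\beta<\infty$, the parameters $J,r,\nu$, and a finite set $A\subset\mathbb Z^\nu$. Take any sequence of lattice Hamiltonians on sets $\Lambda_j$ increasing to $\mathbb Z^\nu$, and any times $t_j$. Let $D^{(k)}$ be the cube of radius $k$ about the origin. The following are equivalent.
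\begin{enumerate}
\item[(i)] $\inf_k\limsup_jI(A:\Lambda_j\setminus D^{(k)})=0$, where the second region is in the output.
\item[(ii)] For every $\eta>0$ there is a $k$ such that $D^{(k)}$ has an $\eta$-witness for all large $j$.
\item[(iii)] $\inf_k\limsup_j\EE(A,D^{(k)})=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Corollary~\ref{cor:witness} gives (ii)$\Rightarrow$(iii), and Theorem~\ref{thm:main} gives (iii)$\Rightarrow$(i). For (i)$\Rightarrow$(ii), we use the explicit threshold $I_0$ in \eqref{I0} below, which is independent of $d$. By (i) there is a $k$ such that $I(A:\Lambda_j\setminus D^{(k)})\le I_0$ for all large $j$. Theorem~\ref{thm:converse} then supplies a witness on $D^{(k+\ell)}$ for all large $j$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The link between OTO correlators and scrambling needs neither infinite temperature nor a factorized state. It rests on the correlation between an output region and its mirror, which is strong for large cubes in a lattice model at any positive temperature. If every mean-zero perturbation of $A$ destroys that correlation, then the complement of the region holds almost no information about $A$.

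The results have several limits. As in \cite{HQRY}, the decay of the correlators is a hypothesis, and we have not established \eqref{late} for any particular Hamiltonian. Theorems~\ref{thm:thermal} and~\ref{thm:page} need an accuracy that is exponential in $a+d$, although Corollary~\ref{cor:witness} has no dependence on $d$. The constants in the converse are poor. We bound entropies only, so the question in \cite{YK} of an efficient thermal decoder is not answered here. Lastly, \eqref{E} involves no dimension of $B$ or $C$, and it would be interesting to know whether a version of it survives in quantum field theory.

\appendix

\section{Proof of Lemma~\ref{lem:static}}\label{app:static}

We combine a Dyson series in the boundary terms with H\"older's inequality. This method was used for the negativity in \cite{SDHS}, and for the R\'enyi entropies of purified Gibbs states in \cite{purified}. The area law for $S(\omega)$ is known, and we include its one-line proof for the constant.

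Apply the unitary $U$ to the input. This turns $\Psi$ into $\Omega=\rho^{1/2}$, and turns $D'$ into the input qubits at the positions of $D$. A matrix $X\otimes Y$, with $X$ on $D$ and $Y$ on $C$, is now a product vector across the cut between $D'D$ and the rest.

\subsubsection*{Expansion in the boundary terms}

Write $g=g_D$. Let $H_D$ and $H_C$ collect the terms inside $D$ and inside $C$, with partition functions $Z_D(\cdot)$ and $Z_C(\cdot)$. Since $H\le H_C+H_D+g$,
\be
Z\ge e^{-\beta g}Z_C(\beta)Z_D(\beta).\label{Z}
\ee
Each remaining string is a product of a unitary on $D$ and a unitary on $C$. The Dyson series therefore has the form $e^{-vH}=\int d\mu\ X\otimes Y$, where $\mu$ is a signed measure of total variation $e^{vg}$. Here
\[
X=e^{-s_0H_D}u_1e^{-s_1H_D}\cdots u_me^{-s_mH_D},\qquad s_i\ge0,\quad\sum_is_i=v,
\]
with unitary $u_i$, and $Y$ has the same form with $H_C$. H\"older's inequality with exponents $pv/s_i$ gives, for $p\ge1$,
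\be
\|X\|_p\le Z_D(pv)^{1/p},\qquad\|Y\|_p\le Z_C(pv)^{1/p}.\label{holder}
\ee
Put $\zeta=Z_D(3\beta)/Z_D(\beta)^3$. Taking $v=\beta$, tracing out $C$, and using \eqref{Z}, we get
\be
\|\rho_D\|_3\le Z^{-1}e^{\beta g}Z_D(3\beta)^{1/3}Z_C(\beta)\le e^{2\beta g}\zeta^{1/3}.\label{three}
\ee

Let $\|\cdot\|_*$ denote the sum of the Schmidt coefficients of a vector across the cut. It is a norm, and $\|X\otimes Y\|_*=\|X\|_2\|Y\|_2$. Taking $v=\beta/2$ gives
\[
\tr\omega^{1/2}=\|\Omega\|_*\le Z^{-1/2}e^{\beta g/2}\big(Z_D(\beta)Z_C(\beta)\big)^{1/2}\le e^{\beta g}.
\]
Hence $S(\omega)\le2\log\tr\omega^{1/2}\le2\beta g$.

Similarly, $\Fid(\omega,\omega_0)=\|\omega_0^{1/2}\Omega\|_*$, where $\omega_0^{1/2}$ acts as $X\mapsto\rho_D^{1/2}X\rho_D^{1/2}$. By H\"older's inequality, $\|\rho_D^{1/2}X\rho_D^{1/2}\|_2\le\|\rho_D\|_3\|X\|_6$. With $v=\beta/2$, the estimates \eqref{Z}--\eqref{three} give
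\be
\Fid(\omega,\omega_0)\le Z^{-1/2}e^{\beta g/2}\,\|\rho_D\|_3\,Z_D(3\beta)^{1/6}Z_C(\beta)^{1/2}\le e^{3\beta g}\zeta^{1/2}.\label{fidzeta}
\ee

\subsubsection*{The volume term}

Let $E_0$ be the ground energy of $H_D$. Then $\zeta^{1/2}\le e^{-\beta E_0}/Z_D(\beta)$. Take a ground state and apply the depolarizing channel $x\mapsto(1-2q)x+q\,(\tr x)1$ to each qubit, with $0\le q\le\frac12$. A string of weight $w$ is multiplied by $(1-2q)^w\ge1-2qw$. By \eqref{H}, the resulting energy is at most $E_0+2qJd$.

The minimal output entropy of unital qubit channels is additive \cite{King}. The resulting entropy is therefore at least $d\,h(q)$, where $h$ is the binary entropy. The Gibbs variational principle gives
\[
\log Z_D(\beta)+\beta E_0\ge d\,\big(h(q)-2\beta Jq\big).
\]
At $q=(1+e^{2\beta J})^{-1}$ the right side equals $d\log(1+e^{-2\beta J})$. So $\zeta^{1/2}\le(1+e^{-2\beta J})^{-d}$, and \eqref{fidzeta} completes the proof. \qed

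\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

The witness comes from a detailed-balance semigroup that thermalizes $D$. Generators of this kind are constructed in \cite{Park,CKG}. Chen and Rouz\'e \cite{CR} proved the local Markov property of Gibbs states by showing that such an evolution makes any bounded operator almost commute with the operators on $D$. We use their idea, and give the version that we need in full.

\subsubsection*{Notation}

As in Appendix~\ref{app:static}, we replace $\Psi$ by $\Omega=\rho^{1/2}$. Take an operator on $A$ with mean zero and norm at most one. In the new frame it is conjugated by $U$, and we call the result $V$. Put $y=\rho^{1/4}$ and $\widehat x=yxy$. H\"older's inequality gives $\|\widehat x\|_2\le\|x\|$. We need only the following properties of $V$, none of which involves $t$:
\be
\|V\|\le1,\qquad\|[H,V]\|\le2Ja,\qquad|\la\widehat V,\widehat O\ra|\le\sqrt{2I_0}\,\|O\|\quad\text{for $O$ on $C$}.\label{V}
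\ee
For the last, note that $\la\widehat V,\widehat O\ra=\la V\Omega,\Omega O\ra$ is a connected correlator between $A$ and $C$. Pinsker's inequality gives $\|\Psi_{AC}-\Psi_A\otimes\Psi_C\|_1\le\sqrt{2I_0}$.

For complex $z$ write $x(z)=e^{iHz}xe^{-iHz}$, so that $yxy^{-1}=x(i\beta/4)$. Let $\phi_\sigma$ be the centered Gaussian density of variance $\sigma^2$, and put $x_\sigma=\int\phi_\sigma(s)x(s)\,ds$. Then
\be
\|x_\sigma-x\|\le\sigma\|[H,x]\|,\qquad x_\sigma(z)=\int\phi_\sigma(s-z)\,x(s)\,ds .\label{smear}
\ee
For real $s$ we have $|\phi_\sigma(s\pm i\beta/4)|=\kappa_\sigma\phi_\sigma(s)$, where $\kappa_\sigma=e^{\beta^2/(32\sigma^2)}$.

\subsubsection*{The semigroup}

For a Pauli string $Q$ on $D$ and real $s$, let $Q_s^\pm=Q_\sigma(s\pm i\beta/4)$. These two operators are adjoints of each other and have norm at most $\kappa_\sigma$. Define
\be
\partial_{Q,s}X=Q_s^+X-XQ_s^-,\qquad\text{so that}\qquad\partial_{Q,s}\widehat x=y\,[Q_\sigma(s),x]\,y ,
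\ee
and set
\be
K=4^{-d}\sum_Q\int w(s)\,\partial_{Q,s}^\dagger\partial_{Q,s}\,ds,\qquad w(s)=\frac2{\beta\cosh(2\pi s/\beta)} .\label{K}
\ee
Then $K\ge0$ on the doubled Hilbert space, and $K\Omega=0$ because $\Omega=\widehat1$. Expanding,
\[
\partial_{Q,s}^\dagger\partial_{Q,s}X=Q_s^-Q_s^+X+XQ_s^-Q_s^+-Q_s^+XQ_s^+-Q_s^-XQ_s^- .
\]
Decompose $Q_\sigma$ into Bohr frequencies. In the last two terms, a pair of components of total frequency $E$ has coefficient $-2e^{iEs}\cosh(\beta E/4)$. Since $\int w(s)e^{iEs}ds=1/\cosh(\beta E/4)$, we obtain
\be
KX=NX+XN-2\cdot4^{-d}\sum_QQ_\sigma XQ_\sigma
\ee
for a Hermitian matrix $N$. By the Lie--Trotter formula, $e^{-uK}$ maps positive matrices to positive matrices for $u\ge0$. The map $x\mapsto y^{-1}(e^{-uK}\widehat x)y^{-1}$ is thus positive and unital. By the Russo--Dye theorem it is a contraction in operator norm.

\subsubsection*{Approximation by operators on $C$}

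For any matrix $x$, the average $\Pi x=4^{-d}\sum_QQxQ$ is supported on $C$ and has norm at most $\|x\|$. Moreover
\[
x-\Pi x=4^{-d}\sum_QQ[Q,x].
\]
By \eqref{smear}, $\|Q-Q_\sigma\|\le2Jd\sigma$, so $\|Q[Q,x]-Q_\sigma[Q_\sigma,x]\|\le8Jd\sigma\|x\|$. Also $y\,Q_\sigma[Q_\sigma,x]\,y=Q_0^+\,\partial_{Q,0}\widehat x$. Therefore
\[
\|\widehat x-\widehat{\Pi x}\|_2\le8Jd\sigma\|x\|+\kappa_\sigma4^{-d}\sum_Q\|\partial_{Q,0}\widehat x\|_2 .
\]
Apply this to $x(-s)$, and use \eqref{V} with $O=\Pi(x(-s))$. Real time evolution fixes $y$ and preserves the inner product, so for every real $s$,
\be
|\la\widehat{V(s)},\widehat x\ra|\le\big(\sqrt{2I_0}+8Jd\sigma\big)\|x\|+\kappa_\sigma4^{-d}\sum_Q\|\partial_{Q,s}\widehat x\|_2 .\label{key}
\ee

\subsubsection*{Decay of the weighted correlator}

Choose a second width $\theta>0$, and put $k(s)=\phi_\theta(s+i\beta/4)$. Let
\[
Y=V_\theta(-i\beta/4)=\int k(s)V(s)\,ds,\qquad\xi=\widehat Y=V_\theta\,\Omega .
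\]
Then $\|Y\|\le\kappa_\theta$, $\|\xi\|_2\le1$, and $\|\xi-V\Omega\|_2\le2Ja\theta$.

Define $x$ by $\widehat x=e^{-uK}\xi$. The contraction property gives $\|x\|\le\kappa_\theta$. The spectral theorem gives $\la\widehat x,K\widehat x\ra\le\sup_{\lambda\ge0}\lambda e^{-2u\lambda}\le1/u$. Multiply \eqref{key} by $|k(s)|$ and integrate, using Cauchy--Schwarz and \eqref{K} on the last term. The result is
\[
\la\xi,e^{-uK}\xi\ra\le\kappa_\theta^2\big(\sqrt{2I_0}+8Jd\sigma\big)+\frac{\kappa_\sigma m_\theta}{\sqrt u},\qquad m_\theta^2=\int\frac{|k(s)|^2}{w(s)}\,ds .
\]
The number $m_\theta$ is finite because $|k|$ is Gaussian, and it depends only on $\beta$ and $\theta$. Replacing $\xi$ by $V\Omega$ changes the left side by at most $4Ja\theta$.

\subsubsection*{Localization}

Define $K_\ell$ by \eqref{K}, with all time evolutions generated by the terms of $H$ inside $D_\ell$. Then $K_\ell\ge0$, and it acts only on $D_\ell'D_\ell$. By the Lieb--Robinson bound \cite{LR,NSY}, the full and truncated evolutions of $Q$ for a real time $s$ differ in norm by at most a function $e_\ell(s)\le2$. This function depends only on $d,J,r,\nu$, and tends to zero as $\ell\to\infty$ for each $s$.

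Both versions of $\partial_{Q,s}$ have norm at most $2\kappa_\sigma$. By \eqref{smear}, they differ by at most $2\kappa_\sigma(\phi_\sigma*e_\ell)(s)$. Thus
\[
\|K-K_\ell\|\le\Gamma_\ell:=8\kappa_\sigma^2\int w(s)\,(\phi_\sigma*e_\ell)(s)\,ds,
\]
and $\Gamma_\ell\to0$ by dominated convergence.

Set $T=e^{-uK_\ell}$. Then $0\le T\le1$, and Duhamel's formula gives $\|T-e^{-uK}\|\le u\Gamma_\ell$. We conclude that $F_T(1)\ge1-u\Gamma_\ell$ and
\be
\la V\Omega,T\,V\Omega\ra\le4Ja\theta+\kappa_\theta^2\sqrt{2I_0}+8Jd\sigma\kappa_\theta^2+\frac{\kappa_\sigma m_\theta}{\sqrt u}+u\Gamma_\ell .\label{five}
\ee
We may assume $J>0$. Choose
\be
\theta=\frac\eta{20Ja},\qquad I_0=\frac{\eta^2}{50\,\kappa_\theta^4},\label{I0}
\ee
so that the first two terms of \eqref{five} equal $\eta/5$. Note that $I_0$ depends only on $\eta,a,\beta,J$. Then choose $\sigma$, $u$ and $\ell$, in that order, so that each remaining term is at most $\eta/5$. These choices depend only on the parameters in the theorem, and $T$ is built from $H$ and $D$ alone. By homogeneity in $V$, the operator $T$ is an $\eta$-witness on $D_\ell$. \qed

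\end{document}
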